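\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.7cm,nohead]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem*{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Hy}{\mathbb{H}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cR}{\mathcal{R}}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\Hess}{Hess}
\DeclareMathOperator{\dom}{dom}

\begin{document}
\title{The transportation formula for enlargements of\\ monotone vector fields on Hadamard manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In Euclidean space, an average of elements of the enlargement of a monotone operator belongs again to the enlargement, with an explicit error $\bar\epsilon$. This transportation formula underlies the ergodic complexity theory of variational inequalities. We determine what becomes of it on every finite-dimensional Hadamard manifold. On compact feasible sets it always holds for barycenters, with an error of order $\sqrt{\bar\epsilon}$. The error is linear if the sectional curvature is constant, and the square root is sharp on every other Hadamard manifold. Without compactness, both the formula and the lower semicontinuity of the enlargement fail unless the manifold is flat. As an application, in dimension at least three the proximal point method has the Euclidean ergodic rate $O(1/k)$ if and only if the curvature is constant. Otherwise its worst-case rate is exactly of order $1/\sqrt k$. On $\Hy^3\times\R$, no other rule for combining the iterates does better.
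\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
Much of the theory of monotone operators has been carried over to Hadamard manifolds. Variational inequalities in this setting go back to N\'emeth \cite{Nemeth}, and the proximal point method for multivalued fields was analyzed in \cite{LLM,LiYao}. The enlargement $X^\epsilon$ of Burachik, Iusem and Svaiter \cite{BIS} was extended to vector fields in \cite{BBF16} and used for an extragradient method in \cite{BBF18}. Bento, Ferreira and Papa Quiroz \cite{BFP}, whose work is our starting point, combined it with Rockafellar's error criteria. They argue, by analogy with the linear case, that the enlargement makes the proximal subproblems less demanding.

In the linear case this advantage rests on the \emph{transportation formula} of Burachik, Sagastiz\'abal and Svaiter \cite{BSS}. If $u_i\in X^{\epsilon_i}(p_i)$ and the $\alpha_i$ are convex weights, then
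\begin{equation}\label{eq:euclid}
\bar u\in X^{\bar\epsilon}(\bar p),\qquad \bar p=\sum_i\alpha_ip_i,\quad \bar u=\sum_i\alpha_iu_i,\quad \bar\epsilon=\sum_i\alpha_i\big(\epsilon_i+\la u_i,p_i-\bar p\ra\big).
\end{equation}
The formula produces elements of the enlargement from finitely many evaluations of $X$. It is the basis of bundle methods \cite{BSSb} and of the ergodic $O(1/k)$ bounds for inexact proximal methods \cite{MS}, and the same averaging appears in \cite{Bruck,Nemirovski}. Its proof uses that $p\mapsto\la v,p-q\ra$ is affine, and the Riemannian counterparts of these functions are all affine only on flat manifolds \cite{KLLN}. Accordingly, the Riemannian average-iterate bounds of \cite{Hu,JLV,ZZS} concern convex--concave saddle problems, where Jensen's inequality is available. We know of no version of \eqref{eq:euclid} for general monotone vector fields.

The aim of this paper is to find the sharp form of \eqref{eq:euclid} on every Hadamard manifold. We take for $\bar p$ the barycenter of the points $p_i$, and for $\bar u$ its velocity when each $p_i$ moves with velocity $u_i$. On a compact feasible set, the formula holds with an error of order $\sqrt{\bar\epsilon}$ (Theorem~\ref{th:general}), and with a linear error if the curvature is constant (Theorem~\ref{th:constant}). Our main result is that the square root is attained on \emph{every} Hadamard manifold of nonconstant curvature, already by two points and smooth fields (Theorem~\ref{th:sharp}). For the unconstrained enlargement, the formula fails with every finite error unless the manifold is flat (Theorem~\ref{th:unbounded}). The same construction disproves the lower semicontinuity asserted in \cite[Theorem~2.1]{BBF18}.

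As an application we obtain ergodic bounds for the methods of \cite{BFP} and for the explicit projection method, and we show that the loss is real. On each Hadamard manifold of nonconstant curvature and dimension at least three, there are problems in which each of the first $k$ proximal iterates has gap $O(1/k)$, while their barycenter has gap of order $1/\sqrt k$ (Theorem~\ref{th:ppalower}). On $\Hy^3\times\R$, the order $1/\sqrt k$ cannot be improved by any function of the iterates (Theorem~\ref{th:norule}).

The paper is organized as follows. Section~\ref{sec:prelim} collects notation and basic results. In Section~\ref{sec:main} the transportation formula is proved and its sharpness is studied. Section~\ref{sec:appl} contains the applications, and Section~\ref{sec:concl} some final remarks.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Preliminaries}\label{sec:prelim}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
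Here we fix notation and state the known facts that will be used. For the geometric background see \cite{BGS,doCarmo}.

\subsection{Notation and terminology}
\emph{Throughout, $(M,g)$ is a smooth Hadamard manifold of finite dimension $n\ge2$.} We write $\log_p=\exp_p^{-1}$, and $P_{pq}$ for the parallel transport along the geodesic from $p$ to $q$. The comparison inequality
\begin{equation}\label{eq:cos}
d^2(p_1,p_3)+d^2(p_3,p_2)-2\la\log_{p_3}p_1,\log_{p_3}p_2\ra\le d^2(p_1,p_2)
\end{equation}
says that each map $\log_p$ is $1$-Lipschitz. The function $\frac12d^2(\cdot,p)$ is smooth, its gradient at $q$ is $-\log_qp$, and its Hessian is at least $g$. If $\Omega$ is nonempty, closed and convex, then the metric projection $\Pi_\Omega$ is nonexpansive. The normal cone at $p\in\Omega$ is
\[
N_\Omega(p)=\{w\in T_pM:\ \la w,\log_pq\ra\le0\ \text{ for all }q\in\Omega\},
\]
and $N_\Omega(p)=\varnothing$ for $p\notin\Omega$.

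A multivalued vector field $X$ is \emph{monotone} if $\la u,\log_pq\ra+\la v,\log_qp\ra\le0$ whenever $u\in X(p)$ and $v\in X(q)$. It is \emph{maximal} if no vector can be added at a point of its domain without destroying monotonicity. We use three facts from \cite{LLM} about monotone fields with domain $M$. Those that are upper semicontinuous with compact convex values, in particular the continuous single-valued ones, are maximal. The subdifferential of a finite convex function is maximal. Maximal ones are bounded on bounded sets.

For a smooth vector field $V$ and a tangent vector $\xi$, put
\[
\cS_V(\xi)=\la\nabla_\xi V,\xi\ra=\tfrac12(\mathcal L_Vg)(\xi,\xi),
\]
where $\mathcal L$ is the Lie derivative. If $\cS_V\ge0$ on a convex set, then $V$ is monotone there. Killing fields are those with $\cS_V=0$. When a base point $o$ has been chosen, $B_\rho$ is the closed ball of center $o$ and radius $\rho$.

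\begin{lemma}\label{le:ext}
If $V$ is smooth on $M$ and $\cS_V\ge0$ on $B_{2\rho}$, then $V$ agrees on $B_\rho$ with a smooth field that is monotone on $M$.
\end{lemma}
\begin{proof}
Let $\chi$ be smooth, equal to $1$ on $B_{2\rho}$ and supported in $B_{3\rho}$. Let $\psi$ be smooth and convex, with $\psi=0$ on $(-\infty,\rho^2]$ and $\psi'>0$ on $(\rho^2,\infty)$. The function $f=\psi(d^2(\cdot,o))$ is convex, vanishes on $B_\rho$, and has positive definite Hessian outside $B_\rho$. Hence $\chi V+t\grad f$ has the required properties for large $t$.
\end{proof}

\subsection{Enlargement of monotone vector fields}
\begin{definition}[\cite{BBF16}]
Let $Y$ be monotone, $\epsilon\ge0$ and $p\in\dom Y$. The enlargement of $Y$ is
\[
Y^\epsilon(p)=\{u\in T_pM:\ \la u,\log_pq\ra+\la v,\log_qp\ra\le\epsilon\ \text{ for all }q\in\dom Y,\ v\in Y(q)\}.
\]
\end{definition}

In the next two lemmas, $X$ is maximal monotone with $\dom X=M$, the set $\Omega$ is nonempty, closed and convex, and $A=X+N_\Omega$. Note that $X^\epsilon+N_\Omega\subset A^\epsilon$. To verify that $u\in A^\epsilon(p)$, it suffices to test $q\in\Omega$ and $v\in X(q)$. The first lemma is \cite[Lemma~3.1]{BBF16}, a consequence of \cite[Corollary~3.14]{LiYao}.

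\begin{lemma}\label{le:res}
For each $x\in M$ and $\lambda>0$ there is a unique $q=J_\lambda(x)\in\Omega$ with $\lambda\log_qx\in A(q)$.
\end{lemma}

The resolvent $J_\lambda$ is nonexpansive. Indeed, for $q=J_\lambda(x)$ and $q'=J_\lambda(x')$, the convex function $t\mapsto d^2(\exp_q(t\log_qx),\exp_{q'}(t\log_{q'}x'))$ has nonnegative derivative at $0$ by monotonicity.

\begin{lemma}\label{le:brouwer}
If $\Omega$ is compact and $U$ is a continuous vector field on $M$, then $U(q)\in A(q)$ for some $q\in\Omega$.
\end{lemma}
\begin{proof}
Apply Brouwer's theorem to $q\mapsto J_1(\exp_qU(q))$ on a closed ball containing $\Omega$.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Transportation Formula for Variational Inequalities}\label{sec:main}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
The variational inequality for $X$ and $\Omega$ asks for a point $p$ with $0\in A(p)$, where $A=X+N_\Omega$. Its solution set is denoted by $S(X,\Omega)$. We make the following assumptions, the last of which is dropped only in Section~\ref{sec:unbounded}.
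\begin{itemize}
\item[\bf A1.] $\dom X=M$, and $\Omega$ is nonempty, closed and convex;
\item[\bf A2.] $X$ is maximal monotone;
\item[\bf A3.] $\Omega$ is compact.
\end{itemize}
By Lemma~\ref{le:brouwer}, $S(X,\Omega)\neq\varnothing$. Let $D$ be the diameter of $\Omega$, and let $L>0$ satisfy $\|v\|\le L$ for all $q\in\Omega$ and $v\in X(q)$. Accuracy is measured by the usual dual gap
\[
G(p)=\sup\{\la v,\log_qp\ra:\ q\in\Omega,\ v\in X(q)\}=\min\{\epsilon\ge0:\ 0\in A^\epsilon(p)\},\qquad p\in\Omega.
\]
This function is $L$-Lipschitz. It vanishes exactly on $S(X,\Omega)$, by monotonicity and because testing with $q=J_1(p)$ gives $d^2(p,J_1(p))\le G(p)$.

A \emph{sample} is a finite family of points $p_i\in\Omega$, vectors $u_i\in A^{\epsilon_i}(p_i)$ and weights $\alpha_i>0$ with $\sum_i\alpha_i=1$. It is \emph{exact} if $u_i\in A(p_i)$ and $\epsilon_i=0$ for all $i$. To a sample we associate
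\[
F(q)=\frac12\sum_i\alpha_id^2(q,p_i),\qquad \phi(q)=\sum_i\alpha_i\la u_i,\log_{p_i}q\ra,\qquad \hat\epsilon=\sum_i\alpha_i\epsilon_i .
\]
The \emph{barycenter} $\bar p$ is the minimizer of $F$ \cite{Karcher}. It lies in $\Omega$, since $F\circ\Pi_\Omega\le F$, and it is characterized by $\sum_i\alpha_i\log_{\bar p}p_i=0$. Let $H\succeq I$ be the Hessian operator of $F$ at $\bar p$.

\begin{definition}
The \emph{transported vector} and the \emph{transported error} of a sample are
\begin{equation}\label{eq:def}
\bar u=H^{-1}\grad\phi(\bar p)=H^{-1}\sum_i\alpha_i\,(d\log_{\bar p})_{p_i}u_i,\qquad \bar\epsilon=\hat\epsilon-\phi(\bar p).
\end{equation}
\end{definition}

If each $p_i$ moves with velocity $u_i$, then $F$ changes at the rate $-\phi$. Differentiating $\grad F(q)=-\sum_i\alpha_i\log_qp_i$ along this motion shows that the two expressions for $\bar u$ agree, and that $\bar u$ is the velocity of the barycenter. In $\R^n$ we recover the quantities in \eqref{eq:euclid}.

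\subsection{The formula on a general Hadamard manifold}
Averaging the inequalities that define $u_i\in A^{\epsilon_i}(p_i)$ gives
\begin{equation}\label{eq:avg}
\phi(q)-\la v,\grad F(q)\ra\le\hat\epsilon,\qquad q\in\Omega,\quad v\in A(q).
\end{equation}
In $\R^n$ we have $-\grad F(q)=\bar p-q$, and \eqref{eq:avg} is exactly \eqref{eq:euclid}. In general, $-\grad F(q)$ does not point toward $\bar p$. We therefore use \eqref{eq:avg} at a single point, chosen by a resolvent.

\begin{lemma}\label{le:key}
If $q\in\Omega$, $w\in T_qM$, $\lambda\ge0$ and $w+\lambda\log_q\bar p\in A(q)$, then
\[
\lambda\, d^2(q,\bar p)\le\hat\epsilon-\phi(q)+\la w,\grad F(q)\ra .
\]
\end{lemma}
\begin{proof}
Since $\Hess F\ge g$ and $\grad F(\bar p)=0$, we have $-\la\log_q\bar p,\grad F(q)\ra\ge d^2(q,\bar p)$. Now take $v=w+\lambda\log_q\bar p$ in \eqref{eq:avg}.
\end{proof}

\begin{theorem}\label{th:general}
Every sample satisfies $\bar\epsilon\ge0$, and the following statements hold.
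\begin{enumerate}
\item[$(a)$] With $\delta=\hat\epsilon-\min_\Omega\phi$, we have $G(\bar p)\le2\sqrt{LD\delta}$.
\item[$(b)$] If $\|u_i\|\le L$ for all $i$, then $\bar u\in A^{C\sqrt{L\bar\epsilon}}(\bar p)$, where $C$ depends only on $M$ and $\Omega$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $q'\in\Omega$ and $v'\in X(q')$ be arbitrary. For item $(a)$, take $\lambda>0$ and $q=J_\lambda(\bar p)$. Lemma~\ref{le:key} gives $\lambda d^2(q,\bar p)\le\delta$. By \eqref{eq:cos} and the monotonicity of $A$,
\[
\la v',\log_{q'}\bar p\ra\le\la v',\log_{q'}q\ra+Ld(q,\bar p)\le(\lambda D+L)\,d(q,\bar p)\le(\lambda D+L)\sqrt{\delta/\lambda}.
\]
Taking the infimum over $\lambda$ proves $(a)$.

For item $(b)$, note that $\|\bar u\|\le L$ by \eqref{eq:def}. Put $U(q)=P_{\bar pq}\bar u$ and
\[
h(q)=\la U(q),\grad F(q)\ra-\phi(q)=-\sum_i\alpha_i\big[\la P_{\bar pq}\bar u,\log_qp_i\ra+\la u_i,\log_{p_i}q\ra\big].
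\]
Then $h(\bar p)=-\phi(\bar p)$ and $\grad h(\bar p)=H\bar u-\grad\phi(\bar p)=0$. Each bracket is smooth in all its arguments and linear in $(\bar u,u_i)$. By compactness there is $C_1>0$, depending only on $M$ and $\Omega$, such that on $\Omega$ we have $\Hess h\le C_1Lg$ and the function $q\mapsto\la U(q),\log_qq'\ra$ is $C_1L$-Lipschitz.

Set $\lambda=C_1L$. Lemma~\ref{le:brouwer} provides $q\in\Omega$ with $U(q)+\lambda\log_q\bar p\in A(q)$. Writing $\rho=d(q,\bar p)$, Lemma~\ref{le:key} and Taylor's formula give
\[
\lambda\rho^2\le\hat\epsilon+h(q)\le\bar\epsilon+\tfrac12\lambda\rho^2 .
\]
Thus $\bar\epsilon\ge0$ and $\rho\le\sqrt{2\bar\epsilon/\lambda}$. Using monotonicity in the second step,
\begin{align*}
\la\bar u,\log_{\bar p}q'\ra+\la v',\log_{q'}\bar p\ra
&\le\la U(q),\log_qq'\ra+\la v',\log_{q'}q\ra+(C_1+1)L\rho\\
&\le(C_1D+C_1+1)L\rho .
\end{align*}
This proves $(b)$. Since $L$ may be increased, $\bar\epsilon\ge0$ holds for every sample.
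\end{proof}

\begin{remark}
Item $(a)$ involves neither the curvature nor the dimension. Its proof combines two classical ideas: testing at a resolvent, as in the Br{\o}ndsted--Rockafellar theorem of \cite{BSS}, and using the mean squared distance as a Lyapunov function, as in Cartan's fixed point argument.
\end{remark}

\subsection{Manifolds of constant curvature}
In the hyperboloid model, monotonicity becomes a bilinear condition. This observation is familiar from the infinitesimal rigidity of frameworks; see \cite{Izmestiev}. It yields a linear formula for a vector $\tilde u$, which we then compare with $\bar u$.

\begin{theorem}\label{th:constant}
If $M$ has constant curvature $-\kappa^2$, then every sample satisfies $\bar u\in A^{C(\bar\epsilon+\hat\epsilon)}(\bar p)$, where $C$ depends only on $\kappa D$. In particular, $\bar u\in A^{C\bar\epsilon}(\bar p)$ for exact samples.
\end{theorem}
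\begin{proof}
For $\kappa=0$ this follows from \eqref{eq:avg}. Otherwise we rescale to $\kappa=1$, which multiplies all errors by one factor and does not change $\bar p$ or $\bar u$. Realize $M$ as a sheet of $\{\la p,p\ra=-1\}$ in Minkowski space. Let $f$ be the smooth function on $[1,\infty)$ with $f(\cosh t)=t/\sinh t$. Then $\cosh d(p,q)=-\la p,q\ra$ and, for $u\in T_pM$,
\begin{equation}\label{eq:hyp}
\log_pq=f(-\la p,q\ra)\big(q+\la p,q\ra p\big),\qquad \la u,\log_pq\ra=f(-\la p,q\ra)\la u,q\ra .
\end{equation}
Below, $C$ denotes constants depending only on $D$. On $[1,\cosh D]$ we have $1/C\le f\le1$ and $|f'|\le C$. Let $f_i$ and $f_i'$ be the values of $f$ and $f'$ at $-\la p_i,\bar p\ra$. Put $\sigma=\bar\epsilon+\hat\epsilon$ and $\phi_0=\phi(\bar p)$, so that $|\phi_0|\le\sigma$. The barycenter equation reads
\[
\sum_i\alpha_if_ip_i=\beta\bar p,\qquad \beta=\sum_i\alpha_if_i\cosh d(p_i,\bar p)\in[1,C].
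\]
Let $w=\sum_i\alpha_if_iu_i$. Since $\la w,\bar p\ra=\phi_0$, the vector $\tilde u=(w+\phi_0\bar p)/\beta$ is tangent at $\bar p$. For $q\in\Omega$ and $v\in A(q)$, \eqref{eq:hyp} gives $\la u_i,q\ra+\la v,p_i\ra\le C\epsilon_i$. Summing with weights $\alpha_if_i/\beta$ yields $\la\tilde u,q\ra+\la v,\bar p\ra\le C\sigma$. Hence $\tilde u\in A^{C\sigma}(\bar p)$, and it remains to show that $\|\tilde u-\bar u\|\le C\sigma$.

Apply the inequality $\bar\epsilon\ge0$ of Theorem~\ref{th:general} to the sample formed by the indices $i$ and $j$ with equal weights. It gives $\la u_i,\log_{p_i}p_j\ra+\la u_j,\log_{p_j}p_i\ra\le2(\epsilon_i+\epsilon_j)$. Therefore
\[
s_j:=\la w,p_j\ra+\beta\la u_j,\bar p\ra=\sum_i\alpha_if_i\big(\la u_i,p_j\ra+\la u_j,p_i\ra\big)\le C(\hat\epsilon+\epsilon_j).
\]
On the other hand, $\sum_j\alpha_jf_js_j=2\beta\phi_0\ge-C\sigma$. These two estimates imply
\begin{equation}\label{eq:sj}
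\sum_j\alpha_j|s_j|\le C\sigma .
\end{equation}
The function $f$ is the derivative of $\frac12\operatorname{arccosh}^2$, and the Hessian of $q\mapsto-\la p_i,q\ra$ is $-\la p_i,q\ra g$. Differentiating $F$ twice and $\phi$ once, we obtain for $\xi\in T_{\bar p}M$
\begin{align*}
\la H\tilde u,\xi\ra&=\la w,\xi\ra+\sum_i\alpha_if_i'\,\la p_i,\tilde u\ra\la p_i,\xi\ra,\\
\la H\bar u,\xi\ra&=\la w,\xi\ra-\sum_i\alpha_if_i'\,\la u_i,\bar p\ra\la p_i,\xi\ra .
\end{align*}
Now $\beta\big(\la p_i,\tilde u\ra+\la u_i,\bar p\ra\big)=s_i+\phi_0\la p_i,\bar p\ra$ and $|\la p_i,\xi\ra|\le\|\xi\|\sinh D$. Subtracting and using \eqref{eq:sj} gives $\|H(\tilde u-\bar u)\|\le C\sigma$. Since $H\succeq I$, the proof is complete.
\end{proof}

\subsection{Sharpness analysis}
We will construct a monotone field for which the monotonicity inequality is an equality along two crossing geodesics, and is nondegenerate away from them. One geodesic can then be pushed sideways by an amount $a$, at a cost of only $a^2$ in monotonicity. A variation of the curvature is what makes such a field exist.

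An orthonormal frame $\mathbf e=(o;e_1,\dots,e_n)$ gives global normal coordinates $\Phi_{\mathbf e}(x)=\exp_o(\sum_ix_ie_i)$. In these coordinates we identify points and tangent vectors with elements of $\R^n$. We write $x\cdot\xi$ and $|\xi|$ for the Euclidean product and norm. Then $\log_xo=-x$ and $|\xi|\le\|\xi\|$, and the Gauss lemma reads $g_x(x,\xi)=x\cdot\xi$. We regard the curvature as a symmetric bilinear form $\cR$ on bivectors, so that $\sec(\mathbf e)=\cR(e_1\wedge e_2,e_1\wedge e_2)$ is the sectional curvature of the plane spanned by $e_1,e_2$. The following form of the metric goes back to Riemann.

\begin{lemma}\label{le:riemann}
There are symmetric bilinear forms $Q_x$ on $\Lambda^2\R^n$, smooth in $(\mathbf e,x)$, such that
\[
g_x(\xi,\xi)=|\xi|^2+Q_x(x\wedge\xi,x\wedge\xi),\qquad Q_0=-\tfrac13\cR_o .
\]
\end{lemma}
\begin{proof}
Use the frame obtained by parallel transport of $\mathbf e$ along $t\mapsto\Phi_{\mathbf e}(tx)$, and let $\cR_{tx}$ be the curvature in this frame. Write the Jacobi field with initial value $0$ and initial derivative $\xi$ as $t\xi+y(t)$. With $\beta=x\wedge\xi$, we have $y(0)=y'(0)=0$ and
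\[
y''\cdot\eta=-\cR_{tx}(t\beta+x\wedge y,\ x\wedge\eta),\qquad\eta\in\R^n .
\]
This equation makes sense for every $\beta\in\Lambda^2\R^n$. Its solution is linear in $\beta$, smooth in $(\mathbf e,x)$, and zero for $x=0$. Taking $\eta=\xi$ and integrating twice,
\[
g_x(\xi,\xi)=|\xi+y(1)|^2=|\xi|^2+|y(1)|^2-2\int_0^1(1-t)\,\cR_{tx}(t\beta+x\wedge y(t),\beta)\,dt .
\]
The last two terms define a quadratic form in $\beta$, equal to $-\frac13\cR_o(\beta,\beta)$ for $x=0$.
\end{proof}

Consequently, a smooth field $V$ with Jacobian matrix $V'$ satisfies, with $\beta=x\wedge\xi$,
\begin{equation}\label{eq:strain}
\cS_V(\xi)=V'\xi\cdot\xi+Q_x\big(\beta,\ V\wedge\xi+x\wedge V'\xi\big)+\tfrac12(\partial_VQ)_x(\beta,\beta).
\end{equation}

Suppose that the curvature of $M$ is not constant. Then $\sec$ is a nonconstant function on the connected manifold of positively oriented orthonormal frames. Hence there is a smooth curve of frames $\mathbf e(s)$, whose base point may move, such that
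\begin{equation}\label{eq:curve}
\frac{d}{ds}\Big|_{s=0}\sec(\mathbf e(s))=-12 .
\end{equation}
We work in the normal coordinates of $\mathbf e(0)$, and let $T(x)=\partial_s\Phi_{\mathbf e(s)}(x)|_{s=0}$. Write $x=x_1e_1+x_2e_2+z$ with $z$ orthogonal to $e_1,e_2$; thus $z=0$ if $n=2$. For a constant $\Gamma>0$, define
\begin{equation}\label{eq:V}
V=T+Y+Z,\qquad Y(x)=x_1(x_2^2+\Gamma|z|^2)\,e_1+x_2(x_1^2+\Gamma|z|^2)\,e_2,\qquad Z(x)=z .
\end{equation}
Note that $V=T$ on the first two coordinate axes.

\begin{lemma}\label{le:model}
For each curve of frames satisfying \eqref{eq:curve}, there are $\Gamma,r_0>0$ with the following property. For every $\nu\in\R^n$ orthogonal to $e_1$ there is $\Lambda>0$ such that
\[
\cS_{V+ax_1^2\nu}(\xi)\ge-\Lambda a^2|\xi|^2,\qquad |x|\le r_0,\quad\xi\in\R^n,\quad a\in\R .
\]
\end{lemma}
\begin{proof}
Assume that $|\xi|=1$ and $|x|\le1$. Write $\xi=\xi_1e_1+\xi_2e_2+\zeta$ with $\zeta$ orthogonal to $e_1,e_2$, and set
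\[
\omega=x_1\xi_2-x_2\xi_1,\qquad\theta=(x_1^2\xi_2^2+x_2^2\xi_1^2)^{1/2},\qquad W=(\theta^2+|z|^2+|\zeta|^2)^{1/2}.
\]
The constants in $O(\cdot)$ do not depend on $\Gamma$, while those in $O_\Gamma(\cdot)$ may. We have
\[
\beta=x\wedge\xi=\omega\,e_1\wedge e_2+z\wedge\xi+(x-z)\wedge\zeta=\omega\,e_1\wedge e_2+O(|z|+|x|W).
\]
In particular, $\beta=O(W)$. We estimate the three terms of $V$ in turn.

The tensor $\mathcal L_Tg$ is the derivative of $\Phi_{\mathbf e(s)}^*g$ at $s=0$. By Lemma~\ref{le:riemann}, $\cS_T(\xi)=\frac12\dot Q_x(\beta,\beta)$, where the dot is the derivative in $s$. By \eqref{eq:curve}, $\frac12\dot Q_0(e_1\wedge e_2,e_1\wedge e_2)=2$. Since $\omega^2=\theta^2-2x_1x_2\xi_1\xi_2$,
\begin{equation}\label{eq:ST}
\cS_T(\xi)=2\theta^2-4x_1x_2\xi_1\xi_2+O(|z|W)+O(|x|W^2).
\end{equation}
Next, $Z'\xi=\zeta$ and $Z\wedge\xi+x\wedge\zeta=O(|z|+|x|W)$. Hence \eqref{eq:strain} gives
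\begin{equation}\label{eq:SZ}
\cS_Z(\xi)=|\zeta|^2+O(|z|W)+O(|x|W^2).
\end{equation}
Finally,
\begin{align*}
Y'\xi&=x_2(x_2\xi_1+2x_1\xi_2)e_1+x_1(x_1\xi_2+2x_2\xi_1)e_2+\Gamma|z|^2(\xi-\zeta)+2\Gamma(z\cdot\zeta)(x-z),\\
Y\wedge\xi&=\big[(x_2^2+\Gamma|z|^2)x_1\xi_2-(x_1^2+\Gamma|z|^2)x_2\xi_1\big]e_1\wedge e_2+Y\wedge\zeta .
\end{align*}
Both expressions are $O_\Gamma(|x|W)$. Thus the terms of \eqref{eq:strain} involving $Q$ are $O_\Gamma(|x|W^2)$, and computing $Y'\xi\cdot\xi$ gives
\begin{equation}\label{eq:SY}
\cS_Y(\xi)=\theta^2+4x_1x_2\xi_1\xi_2+\Gamma|z|^2+O_\Gamma(|x|W^2).
\end{equation}
The mixed terms cancel in the sum of \eqref{eq:ST}, \eqref{eq:SZ} and \eqref{eq:SY}. Therefore
\[
\cS_V(\xi)\ge W^2+(\Gamma-1)|z|^2-C|z|W-C_\Gamma|x|W^2,
\]
with $C$ independent of $\Gamma$. Choose $\Gamma=1+C^2$, and then $r_0\le1$ with $C_\Gamma r_0\le1/4$. It follows that $\cS_V(\xi)\ge W^2/2$ for $|x|\le r_0$.

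For the field $x_1^2\nu$, the first term of \eqref{eq:strain} is $2x_1\xi_1(\nu_2\xi_2+\nu\cdot\zeta)=O(W)$, and the other two are $O(|\beta|)=O(W)$. Thus, for some $C_\nu>0$,
\[
\cS_{V+ax_1^2\nu}(\xi)\ge\tfrac12W^2-C_\nu|a|W\ge-\tfrac12C_\nu^2a^2 .\qedhere
\]
\end{proof}

\begin{theorem}\label{th:sharp}
Suppose that the curvature of $M$ is not constant. Then there are a closed ball $\Omega$, points $p_1,p_2\in\Omega$ and constants $c,L>0$ with the following property. For every sufficiently small $\epsilon>0$ there is a smooth monotone field $X$ on $M$, with $\|X\|\le L$ and $\|\nabla X\|\le L$ on $\Omega$, such that the exact sample $u_i=X(p_i)$, $\alpha_i=1/2$ satisfies
\[
\bar\epsilon=\epsilon\qquad\text{and}\qquad\bar u\notin A^{c\sqrt\epsilon}(\bar p).
\]
\end{theorem}
\begin{proof}
Apply Lemma~\ref{le:model} with $\nu=e_2$. Let $r=r_0/4$ and $\Omega=B_{2r}$, and for $0<a\le1$ put
\[
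X(x)=V(x)+ax_1^2e_2+\Lambda a^2x .
\]
The radial field $x$ is the gradient of $\frac12d^2(\cdot,o)$, so its contribution to $\cS_X(\xi)$ is at least $\Lambda a^2|\xi|^2$. Hence $\cS_X\ge0$ on $B_{4r}$. By Lemma~\ref{le:ext}, we may change $X$ outside $\Omega$ to make it monotone on $M$. The bounds on $\Omega$ are uniform in $a$.

Take $p_1=re_1$ and $p_2=-re_1$, so that $\bar p=o$. The distance from $\Phi_{\mathbf e(s)}(0)$ to $\Phi_{\mathbf e(s)}(x)$ does not depend on $s$. By the first variation formula and the Gauss lemma,
\begin{equation}\label{eq:Tx}
T(x)\cdot x=T(0)\cdot x .
\end{equation}
Since $u_i=T(p_i)+ar^2e_2+\Lambda a^2p_i$, we obtain $\bar\epsilon=\frac12\sum_iu_i\cdot p_i=\Lambda r^2a^2$.

The vector $\bar u$ is linear in $(u_1,u_2)$. The midpoint of the two points $\Phi_{\mathbf e(s)}(\pm re_1)$ is $\Phi_{\mathbf e(s)}(0)$, so the vectors $T(p_i)$ contribute $T(0)$. In our coordinates $\log_o$ is the identity, and \eqref{eq:def} applied to the remaining terms gives
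\[
\bar u=T(0)+ar^2H^{-1}e_2 .
\]
Now test with $q=re_2$ and $v=X(q)=T(q)+\Lambda a^2q$. By \eqref{eq:Tx},
\[
\la\bar u,\log_oq\ra+\la v,\log_qo\ra=(\bar u-v)\cdot q=ar^3\,e_2\cdot H^{-1}e_2-\Lambda r^2a^2 .
\]
The operator $H$ is positive definite and independent of $a$. Hence, for a suitable $c>0$ and all small $a$, this quantity exceeds $c\sqrt{\bar\epsilon}$. It remains to choose $a$ with $\Lambda r^2a^2=\epsilon$.
\end{proof}

Theorems~\ref{th:constant} and \ref{th:sharp} give the following characterization.

\begin{corollary}
The following statements about $M$ are equivalent.
\begin{enumerate}
\item[$(a)$] $M$ has constant sectional curvature.
\item[$(b)$] For every compact convex $\Omega$ there is $C$ such that $\bar u\in A^{C\bar\epsilon}(\bar p)$ for all $X$ and all exact samples.
\item[$(c)$] For every compact convex $\Omega$ and every $L$ there is a function $\varpi(t)=o(\sqrt t)$, $t\downarrow0$, such that $\bar u\in A^{\varpi(\bar\epsilon)}(\bar p)$ for all smooth monotone $X$ with $\|X\|,\|\nabla X\|\le L$ on $\Omega$ and all exact two-point samples with $u_i=X(p_i)$.
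\end{enumerate}
\end{corollary}

\subsection{Unbounded feasible sets}\label{sec:unbounded}
We now take $\Omega=M$, so that $A=X$. In $\R^n$, formula \eqref{eq:euclid} needs no compactness. Moreover, under {\bf A1} and {\bf A2} the map $X^\epsilon$ is lower semicontinuous for $\epsilon>0$ \cite{IL}: if $p^j\to p$, then each $u\in X^\epsilon(p)$ is a limit of vectors $u^j\in X^\epsilon(p^j)$. Each of these properties characterizes flatness.

\begin{theorem}\label{th:unbounded}
If $M$ is not flat, then there is a $1$-Lipschitz convex function $f$ such that $X=\partial f$ has the following properties.
\begin{enumerate}
\item[$(a)$] There are $u\in X(p)$ and $p^j\to p$ such that $u$ is not a cluster point of any sequence $u^j\in\bigcup_{\epsilon\ge0}X^\epsilon(p^j)$. In particular, no $X^\epsilon$ is lower semicontinuous.
\item[$(b)$] There is an exact two-point sample with $\bar u\notin X^\epsilon(\bar p)$ for every $\epsilon\ge0$.
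\end{enumerate}
\end{theorem}
\begin{proof}
For a unit-speed geodesic line $\gamma$, let $b_\pm=\lim_{t\to\infty}\big(d(\cdot,\gamma(\pm t))-t\big)$ be its Busemann functions. They are convex and $C^2$, and $-\grad b_\pm$ is the unit vector pointing to the corresponding end of $\gamma$ \cite{HI}. The convex function $b=b_++b_-$ is nonnegative and vanishes on $\gamma$. If $b\equiv0$, then $b_+$ is also concave, so $\grad b_+$ is parallel. If this happened for every line, every tangent vector would extend to a parallel field and $M$ would be flat. So we may fix $\gamma$ and $x$ with $b(x)>0$.

Let $p$ be the point of $\{b=0\}$ nearest to $x$. Since $\grad b(p)=0$, there is a unit-speed line $\sigma$ with $\sigma(0)=p$ and the same ends as $\gamma$. Choose $p^j\to p$ on the segment $(p,x)$. Then $b(p^j)>0$, so $\grad b(p^j)\ne0$ by convexity. Passing to a subsequence, the unit vectors $\nu^j$ in the direction of $\grad b(p^j)$ converge to some $\nu\in T_pM$. Each $\nu^j$ is orthogonal to $\grad(b_+-b_-)(p^j)$, so $\nu$ is orthogonal to $\sigma'(0)$.

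Let $f=d(\cdot,\sigma(\R))$ and $u=-\nu$. The function $\la u,\log_p\cdot\,\ra$ is $1$-Lipschitz and vanishes on $\sigma$. Hence it is at most $f$, which means that $u\in\partial f(p)$. If $u^j\in X^\epsilon(p^j)$, then testing with $0\in X(\sigma(\pm t))$ gives $\la u^j,\log_{p^j}\sigma(\pm t)\ra\le\epsilon$. Dividing by $t$ and letting $t\to\infty$, we get $\la u^j,\grad b_\pm(p^j)\ra\ge0$. Therefore
\begin{equation}\label{eq:half}
\la u^j,\nu^j\ra\ge0 .
\end{equation}
Since $\la u,\nu\ra=-1$, this proves $(a)$.

The point $p^j$ is the barycenter of $p$ and $x$ with weights $1-t_j$ and $t_j$, where $t_j\to0$. Take the vector $u$ at $p$ and any fixed element of $X(x)$. By \eqref{eq:def} the transported vectors converge to $u$, so they violate \eqref{eq:half} for large $j$. This proves $(b)$.
\end{proof}

\begin{remark}
Item $(a)$ contradicts \cite[Theorem~2.1]{BBF18}. In the proof given there, the index $k_0$ of inequality (12) depends on the test pair $(q,v)$, whereas membership in the enlargement requires one index for all pairs. Item $(a)$ also applies to the $\epsilon$-subdifferential, because $\partial f\subset\partial_\epsilon f\subset(\partial f)^\epsilon$ \cite{BBF16}.
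\end{remark}

The inclusion used in \cite{BFP} involves $X^\epsilon+N_\Omega$. The next example shows that $X^\epsilon$ may leave no room for inexactness in the position of an iterate. This is a reason to work with $(X+N_\Omega)^\epsilon$ for a compact $\Omega$.

\begin{example}
Let $M=\Omega$ be the hyperbolic upper half-plane. The field $K(z)=z$ is Killing, and $\|K\|\ge1$. For $0<\ln t<1/4$, let $X(z)=\operatorname{Sign}(|z|-t)K(z)$, where $\operatorname{Sign}(0)=[-1,1]$. Along a geodesic $\gamma$, the quantity $\la K,\gamma'\ra$ is constant and has the sign of $|\gamma|'$. Hence $\la K(p),\log_pq\ra=-\la K(q),\log_qp\ra$ has the sign of $|q|-|p|$, and $X$ is maximal monotone.

Let $|p|\ne t$ and $u\in X^\epsilon(p)$. Then $\la u-X(p),\log_pq\ra\le\epsilon$ for all $q$ on the same side of the geodesic $\{|z|=t\}$ as $p$. The rays from $p$ that stay on this side fill an angle greater than $\pi$. Thus $u=X(p)$, however large $\epsilon$ is.

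Consider an inexact proximal step from $p^0=i$, that is, $u=e+\log_{p^1}p^0\in X^\epsilon(p^1)$ with $\|e\|\le1/4$. Suppose that $|p^1|\neq t$. Then $u=X(p^1)$, and $\la u,\log_{p^1}(it)\ra\le0$ because $0\in X(it)$. This gives the contradiction
\[
1\le\|u\|\le\|u-\log_{p^1}(it)\|\le\|e\|+\ln t<\tfrac12 .
\]
So the step must satisfy $|p^1|=t$ exactly. If an evaluation of $X$ at $z$ returns $-z$, $0$ or $z$, then a deterministic procedure that stops after finitely many evaluations has only countably many possible outputs. It fails to perform the step for all but countably many $t$.
\end{example}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Applications}\label{sec:appl}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
In this section we study ergodic convergence under {\bf A1}--{\bf A3}. Given steps $\eta_j>0$, we write $\tau_k=\eta_1+\dots+\eta_k$.

\subsection{Ergodic rate of the inexact proximal point method}
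Consider points $p^0,p^1,\ldots$ of $\Omega$ and errors $e^j\in T_{p^j}M$ such that
\begin{equation}\label{eq:ppa}
u^j:=e^j+\eta_j^{-1}\log_{p^j}p^{j-1}\in A^{\epsilon_j}(p^j),\qquad j=1,2,\ldots .
\end{equation}
The \emph{exact} method is $p^j=J_{1/\eta_j}(p^{j-1})$. Let $\bar p^k$ be the barycenter of $p^1,\dots,p^k$ with weights $\eta_j/\tau_k$, and put
\[
R_k=\tfrac12D^2+\sum_{j=1}^k\eta_j\big(\epsilon_j+D\|e^j\|\big).
\]
Both algorithms of \cite{BFP} satisfy \eqref{eq:ppa}. Their steps are bounded above and away from zero and, since $\Omega$ is compact, $\epsilon_j$ and $\|e^j\|$ are summable. So for them $R_k$ is bounded and $\tau_k$ is of order $k$.

\begin{theorem}\label{th:ppaupper}
We have $G(\bar p^k)\le2\sqrt{LDR_k/\tau_k}$. If $M$ has constant curvature, then $G(\bar p^k)\le CR_k/\tau_k$, where $C$ depends only on $M$ and $\Omega$.
\end{theorem}
\begin{proof}
Consider the sample $(p^j,u^j)$, $1\le j\le k$, with the above weights. Applying \eqref{eq:cos} to $p^{j-1},q,p^j$ and summing over $j$ gives
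\[
\tau_k\big(\hat\epsilon-\phi(q)\big)\le R_k-\frac12\sum_{j=1}^kd^2(p^j,p^{j-1}),\qquad q\in\Omega .
\]
Thus $\bar\epsilon\le\delta\le R_k/\tau_k$, and the first claim follows from Theorem~\ref{th:general}$(a)$.

For $q\in S(X,\Omega)$ the left side is nonnegative by \eqref{eq:avg}, so $\sum_jd^2(p^j,p^{j-1})\le2R_k$. Write $\bar p=\bar p^k$. Taylor's formula along the geodesic from $p^j$ to $p^{j-1}$ gives, uniformly on $\Omega$,
\[
(d\log_{\bar p})_{p^j}\log_{p^j}p^{j-1}=\log_{\bar p}p^{j-1}-\log_{\bar p}p^j+O\big(d^2(p^j,p^{j-1})\big).
\]
The sum in \eqref{eq:def} therefore telescopes, and $\tau_k\|\bar u\|\le D+\sum_j\eta_j\|e^j\|+CR_k$. Also $\hat\epsilon\le R_k/\tau_k$. In constant curvature, Theorem~\ref{th:constant} yields $G(\bar p)\le C(\bar\epsilon+\hat\epsilon)+D\|\bar u\|$, which proves the second claim.
\end{proof}

\begin{theorem}\label{th:ppalower}
Suppose that $n\ge3$ and that the curvature of $M$ is not constant. Then there are a closed ball $\Omega$ and constants $c,L>0$ with the following property. For every sufficiently large $k$ there are a smooth monotone field $X$ on $M$, with $\|X\|,\|\nabla X\|\le L$ on $\Omega$, and a point $p^0\in\Omega$, such that the exact proximal point method with $\eta_j=1$ satisfies
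\[
\max_{1\le j\le k}\|X(p^j)\|\le\frac Lk\qquad\text{and}\qquad G(\bar p^k)\ge\frac c{\sqrt k}.
\]
\end{theorem}
\begin{proof}
We first choose the curve of frames to be a rotation. Suppose that $\cR(e_1\wedge e_2,e_1\wedge e_3)=0$ for all orthonormal triples. Then any two tangent planes sharing a line have the same curvature. So the curvature is constant at each point, and hence on $M$ by Schur's theorem \cite{doCarmo}, contrary to our assumption. Changing the sign of $e_3$ if necessary, we thus find a frame with $\cR(e_1\wedge e_2,e_1\wedge e_3)<0$. Rotating $e_2$ toward $e_3$ with a suitable angular speed $\mu>0$ gives \eqref{eq:curve}, with
\[
T(x)=\mu(x_2e_3-x_3e_2).
\]
Let $V$, $\Gamma$ and $r_0$ be as in Lemma~\ref{le:model}. Fix $r\le r_0/4$ so small that the field $E(x)=x+re_1$ satisfies $\cS_E(\xi)\ge\frac34|\xi|^2$ on $B_{4r}$ and, with $q=re_2$ and $\Omega=B_{2r}$,
\begin{equation}\label{eq:small}
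|\log_xy-y+x|\le\tfrac15|x|,\qquad\big|\la e_3,\log_qx\ra-x_3\big|\le\tfrac15|x|,\qquad x,y\in\Omega .
\end{equation}
The first requirement can be met by \eqref{eq:strain}. The two expressions in \eqref{eq:small} vanish at $x=0$, and their derivatives in $x$ tend to zero uniformly on $\Omega$ as $r\to0$.

Next we construct a field whose proximal iterates lie on the parabola $\pi(t)=te_1+at^2e_3$. By \eqref{eq:V}, the field
\[
V_a(x)=V(x)+ax_1^2(\mu e_2-e_3)-\Gamma a^2x_1^5e_1
\]
vanishes on this parabola. By Lemma~\ref{le:model}, there is $\Lambda'>0$ with $\cS_{V_a}(\xi)\ge-\Lambda'a^2|\xi|^2$ on $B_{4r}$. In coordinates, define
\[
E_{a,h}(x)=\frac1h\log_{\pi(x_1)}\pi\big(x_1+h(x_1+r)\big)+x-\pi(x_1).
\]
This map extends smoothly in $(x,a,h)$ to $h=0$, and $E_{0,0}=E$. Hence $\cS_{E_{a,h}}(\xi)\ge\frac12|\xi|^2$ on $B_{4r}$ for small $a$ and $h$. Take
\[
h=\frac1k,\qquad a=\sqrt{\frac h{2\Lambda'}},\qquad X=V_a+hE_{a,h}.
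\]
For large $k$ we have $\cS_X\ge0$ on $B_{4r}$, and we modify $X$ outside $\Omega$ by Lemma~\ref{le:ext}. On $\Omega$, the fields $X$ and $E_{a,h}$ are bounded in $C^1$ uniformly in $k$.

On the part of the parabola in $\Omega$, we have $X(\pi(t))=\log_{\pi(t)}\pi(t+h(t+r))$. Put
\[
t_j=-r+\frac{r(1+h)^{-j}}{1-(1+h)^{-k}},\qquad j=0,\dots,k .
\]
Then $t_{j-1}=t_j+h(t_j+r)$, and $|t_j|\le r$ because $(1+h)^k\ge2$. By the uniqueness in Lemma~\ref{le:res}, the points $p^j=\pi(t_j)\in\Omega$ are the proximal iterates from $p^0$. They satisfy $\|X(p^j)\|=O(h)$. Summing the geometric series gives $\sum_{j=1}^kt_j=0$, while
\[
m_k:=\frac1k\sum_{j=1}^kt_j^2\ \longrightarrow\ r^2\int_0^1\Big(\frac{e^{-s}}{1-e^{-1}}-1\Big)^2ds>0 .
\]

It remains to estimate the gap at $\bar p=\bar p^k$. The coordinate mean of $p^1,\dots,p^k$ is $am_ke_3$. Since $\sum_j\log_{\bar p}p^j=0$, the first inequality in \eqref{eq:small} gives $|\bar p-am_ke_3|\le|\bar p|/5$, and so $|\bar p|\le\frac54am_k$. The second inequality then gives
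\[
\la e_3,\log_q\bar p\ra\ge am_k-\tfrac25|\bar p|\ge\tfrac12am_k .
\]
Since $X(q)=\mu re_3+O(h)$, we conclude that $G(\bar p)\ge\frac12\mu r\,am_k-O(h)\ge c/\sqrt k$ for large $k$.
\end{proof}

\begin{remark}
By monotonicity, $G(p^j)\le D\|X(p^j)\|\le DL/k$ for each of these iterates, so here averaging makes the answer worse. This cannot happen for the optimization and equilibrium problems treated in \cite{BFP}. Suppose that $X(p)\subset\partial\Theta(p,\cdot)(p)$, where $\Theta(p,\cdot)$ is finite and convex, $\Theta(p,p)=0$ and $\Theta(p,q)+\Theta(q,p)\le0$ on $\Omega$. For an exact sample, $q\in\Omega$ and $v\in X(q)$, Jensen's inequality, used as in \cite{ZZS}, gives
\[
\la v,\log_q\bar p\ra\le\Theta(q,\bar p)\le\sum_i\alpha_i\Theta(q,p_i)\le-\sum_i\alpha_i\Theta(p_i,q)\le-\phi(q).
\]
Thus $G(\bar p)\le\delta$, and the exact method has ergodic rate $O(1/k)$ on every Hadamard manifold. Theorem~\ref{th:ppalower} separates general monotone variational inequalities from these problems.
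\end{remark}

\subsection{Ergodic convergence of the projection method}
Theorem~\ref{th:general} also applies to a method that uses one element of $X$ at each iteration. Given $p^0\in\Omega$ and $\eta_j\in(0,1]$, let
\begin{equation}\label{eq:proj}
p^j=\Pi_\Omega\big(\exp_{p^{j-1}}(-\eta_ju^{j-1})\big),\qquad u^{j-1}\in X(p^{j-1}).
\end{equation}
Here $\bar p^k$ denotes the barycenter of the points $p^{j-1}$, $1\le j\le k$, with weights $\eta_j/\tau_k$. Let $C_0$ bound the Hessians of the functions $\frac12d^2(\cdot,q)$, $q\in\Omega$, on the closed $L$-neighborhood of $\Omega$. The next result is a Riemannian version of Bruck's theorem \cite{Bruck}. Unlike \cite{BBF18}, it does not assume that the sets $\{p:\la v,\log_qp\ra\le0\}$ are convex.

\begin{theorem}\label{th:proj}
The method \eqref{eq:proj} satisfies
\[
G(\bar p^k)^2\le\frac{2LD}{\tau_k}\Big(D^2+C_0L^2\sum_{j=1}^k\eta_j^2\Big).
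\]
If $\sum_j\eta_j=\infty$ and $\sum_j\eta_j^2<\infty$, then $\{\bar p^k\}$ converges to a point of $S(X,\Omega)$.
\end{theorem}
\begin{proof}
For $q\in\Omega$, Taylor's formula and the nonexpansiveness of $\Pi_\Omega$ give
\begin{equation}\label{eq:fejer}
d^2(p^j,q)\le d^2(p^{j-1},q)+2\eta_j\la u^{j-1},\log_{p^{j-1}}q\ra+C_0L^2\eta_j^2 .
\end{equation}
Summing, we get $2\tau_k\delta\le D^2+C_0L^2\sum_{j\le k}\eta_j^2$, and Theorem~\ref{th:general}$(a)$ gives the bound.

Under the conditions on the steps, every cluster point of $\{\bar p^k\}$ is therefore a solution. For $q\in S(X,\Omega)$ the middle term of \eqref{eq:fejer} is nonpositive, so $\frac12d^2(p^j,q)$ has a limit $\ell(q)$. Let $F_k$ be the function $F$ of the $k$-th sample. Then $F_k(q)\to\ell(q)$, each $F_k$ is $D$-Lipschitz on $\Omega$, and $F_k(q)\ge F_k(\bar p^k)+\frac12d^2(q,\bar p^k)$. Hence any two cluster points $p^*,q^*$ satisfy $\ell(q^*)\ge\ell(p^*)+\frac12d^2(q^*,p^*)$. Exchanging their roles shows that $p^*=q^*$.
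\end{proof}

\subsection{Other averaging rules}
One may ask whether the square root comes from our choice of the barycenter. The next theorem shows that the missing information can be absent from the iterates altogether. The manifold $\Hy^3\times\R$ is, up to scale, the space of Hermitian positive definite $2\times2$ matrices with the affine-invariant metric.

\begin{theorem}\label{th:norule}
Let $M=\Hy^3\times\R$. There are a closed ball $\Omega$, a point $p^0\in\Omega$ and constants $c,L>0$ with the following property. For any $\eta_1,\dots,\eta_k\in(0,1]$ with $\tau_k\ge1$, there are smooth monotone fields $X_+,X_-$ on $M$, with $\|X_\pm\|,\|\nabla X_\pm\|\le L$ on $\Omega$, such that:
\begin{enumerate}
\item[$(a)$] the exact proximal point method generates the same points $p^0,\dots,p^k$ for both fields, and $X_+=X_-$ near these points; the same holds for the method \eqref{eq:proj};
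\item[$(b)$] the two gap functions satisfy $\max\{G_+(p),G_-(p)\}\ge c/\sqrt{\tau_k}$ for every $p\in\Omega$.
\end{enumerate}
\end{theorem}
\begin{proof}
Use coordinates $(w,y,z)\in\Hy^2\times\R\times\R$ in which $g=\cosh^2y\;g_0+dy^2+dz^2$, where $g_0$ is the metric of $\Hy^2$. The plane $\Sigma=\{y=z=0\}$ and the flat planes $\{w\}\times\R^2$ are totally geodesic. Fix $o\in\Sigma$, let $\rho=d(\cdot,o)$ and $\Omega=B_2$, and take $p^0\in\Sigma$ with $\rho(p^0)=1$. Let $K$ be the Killing field that rotates $w$ about $o$. Let $\chi(w)$ be smooth, equal to $1$ for $d(w,o)\le1/4$ and to $0$ for $d(w,o)\ge1/2$. Define
\[
V_0=y\,\partial_y+(2y+z)\,\partial_z,\qquad V_1=\chi\,\partial_y-\tanh y\,\grad_0\chi ,
\]
where $\grad_0$ and $\Hess_0$ refer to $g_0$. Computing the Lie derivatives of $g$ gives
\[
\cS_{V_0}=y\sinh y\cosh y\;g_0+(dy+dz)^2,\qquad\cS_{V_1}=\sinh y\cosh y\,(\chi g_0-\Hess_0\chi).
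\]
Since $y\sinh y\cosh y\ge\sinh^2y$, there are $C,\Lambda>0$ such that, for $a>0$,
\[
\cS_{V_0\pm aV_1}\ge\big(\sinh^2y-Ca|\sinh y|\cosh y\big)g_0\ge-\Lambda a^2g .
\]
Hence the fields
\[
X_\pm=V_0\pm aV_1+U,\qquad U(p)=aK(p)-\Lambda a^2\log_po,
\]
are monotone on $M$. We take $a=c_0/\sqrt{\tau_k}$, where $c_0\in(0,1]$ is a small absolute constant. The bounds on $\Omega$ are then uniform.

For item $(a)$, note that $U$ is tangent to $\Sigma$, monotone, and zero at $o$. Run either method for $U$ on $\Sigma$, without constraints. The proximal iterates satisfy $\rho(p^j)\le1$ and $p^{j-1}=\exp_{p^j}(\eta_jU(p^j))$. On $\Sigma\cap\Omega$ we have $\|U\|=O(a)$ and $\la U,\grad\rho^2\ra=O(a^2)$. Taylor's formula gives
\[
\big|\rho^2\big(\exp_p(\pm\eta U(p))\big)-\rho^2(p)\big|\le C\eta a^2,\qquad p\in\Sigma\cap\Omega,\quad0<\eta\le1 .
\]
If $Cc_0^2\le1/2$, induction shows that $|\rho^2(p^j)-1|\le1/2$ for $j\le k$, for both methods. At these points $V_0=0$, and near them $V_1=0$. They are interior to $\Omega$, so they are also the iterates for $X_+$ and for $X_-$.

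For item $(b)$, let $p=(w,y,z)\in\Omega$. Suppose first that $d(w,o)<1/4$. For $s\in\{-1,1\}$, the point $q=(w,s,-s)$ lies in $\Omega$, and $K(q)$ is orthogonal to $\{w\}\times\R^2$. Thus
\[
\la X_\pm(q),\log_qp\ra=(s\pm a)(y-s)+s(z+s)+O(a^2)=s(y+z)\pm a(y-s)+O(a^2).
\]
Choose the better sign for each $s$, and average over $s$. This gives
\[
\max\{G_+(p),G_-(p)\}\ge\tfrac a2\big(|y-1|+|y+1|\big)-O(a^2)\ge a-O(a^2).
\]
Suppose now that $d(w,o)\ge1/4$. For $q\in\Sigma$ with $\rho(q)=1$, we have $X_\pm(q)=aK(q)+O(a^2)$. Let $\ell\subset\Hy^2$ be the line through $o$ and $q$. The hypersurface $\ell\times\R^2$ is totally geodesic and orthogonal to $K(q)$, so $\la K(q),\log_q\cdot\,\ra$ is positive on the side to which $K(q)$ points. Since $w\ne o$, the point $p$ is on that side for some $q$. By compactness, $\max_q\la K(q),\log_qp\ra\ge c_1>0$ uniformly in such $p$. Hence $G_\pm(p)\ge c_1a-O(a^2)$. In both cases $(b)$ follows if $c_0$ is small enough.
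\end{proof}

\begin{remark}
The proximal sample in Theorem~\ref{th:norule} is common to both fields and has $\delta\le D^2/(2\tau_k)$. Hence no rule that assigns a point to a sample can improve the exponent in Theorem~\ref{th:general}$(a)$. For the method \eqref{eq:proj} with $\eta_1=\dots=\eta_k=k^{-1/2}$, Theorems~\ref{th:proj} and \ref{th:norule} show that the best possible output has worst-case gap of order exactly $k^{-1/4}$ on $\Hy^3\times\R$. In $\R^n$ the average has gap $O(k^{-1/2})$.
\end{remark}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Conclusions}\label{sec:concl}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
The transportation formula divides Hadamard manifolds into three classes. It holds globally on flat manifolds, with a linear error on compact sets in constant negative curvature, and with a sharp square-root error on compact sets in all other cases. In dimension at least three, constancy of the curvature also decides the ergodic rate of the proximal point method.

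The lower bounds of Section~\ref{sec:appl} are worst-case bounds, in which the field depends on the number of iterations. They concern the iterates of the two methods considered, and they do not exclude faster algorithms of another kind. Two questions remain open. The first is the ergodic rate on surfaces of nonconstant curvature, where Theorem~\ref{th:sharp} applies but Theorem~\ref{th:ppalower} does not. The second is which other manifolds admit an analogue of Theorem~\ref{th:norule}.

\end{document}
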